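\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\FPT}{\textsf{FPT}}

\begin{document}
\title{A Short Proof of Tractability for MILPs with Small Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mixed integer linear programs (MILPs) are fixed-parameter tractable in the
largest coefficient $a$ and the primal or dual treedepth $d$ of the constraint
matrix. Brand, Kouteck\'y and Ordyniak proved this by a reduction to the pure
integer case. The difficult part of their reduction is a bound on the
denominators in the inverses of submatrices.

We give a short proof of such a bound. It rests on one induction, whose step
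is a single round of Gaussian elimination, and it needs neither determinants
nor Graver bases. The bound obtained is $(2a)^{2^d-1}$, and its exponent is
best possible.
\end{abstract}

\section{Introduction}

Integer linear programming (ILP) is \textsf{NP}-hard, but several restrictions
on the constraint matrix make it tractable. The classical ones limit the number
of variables~\cite{Lenstra} or the number of constraints together with the size
of the data~\cite{Papadimitriou}. A more recent one limits the coefficients and
the treedepth~\cite{KLO,EHKKLO}.

The \emph{primal graph} $G_P(A)$ of a matrix $A$ has the columns of $A$ as
vertices, two of them being adjacent when some row is non-zero in both. The
\emph{dual graph} $G_D(A):=G_P(A^\intercal)$ is the corresponding graph on the
rows. Their treedepths (see Section~\ref{sec:td}) are written $\td_P(A)$ and
$\td_D(A)$, and $\|A\|_\infty$ is the largest absolute value of an entry. A
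problem is \emph{fixed-parameter tractable} (\FPT) in a parameter $k$ if
instances of encoding length $L$ can be solved in time $f(k)\poly(L)$ with $f$
computable.

Brand, Kouteck\'y and Ordyniak~\cite{BKO,BKOconf} carried tractability for
small treedepth over to the mixed problem
\begin{equation}\label{MILP}
\min\{\ve c\ve x \mid A\ve x=\ve b,\ \ve l\le\ve x\le\ve u,\
\ve x\in\Z^z\times\Q^q\}, \tag{MILP}
\end{equation}
where $n=z+q$, $A\in\Z^{m\times n}$, $\ve b\in\Z^m$ and
$\ve c,\ve l,\ve u\in\Z^n$. The purpose of this paper is a simpler proof of
their main result.

\begin{theorem}[Brand, Kouteck\'y, Ordyniak]\label{thm:main}
Problem \eqref{MILP} is \FPT{} in the parameters $\|A\|_\infty$ and
$\min\{\td_P(A),\td_D(A)\}$.
\end{theorem}

Like them, we scale the continuous variables until they may be taken integral,
and then make one call to the known algorithm for pure ILP. The work lies in
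showing that the scaling factor can be chosen independently of $n$. We prove
this from first principles, in the following explicit form.

\begin{theorem}\label{thm:frac}
Let $a\ge1$ and $d\ge0$ be integers with $\|A\|_\infty\le a$ and
$\min\{\td_P(A),\td_D(A)\}\le d$. Put $N:=(2a)^{2^d-1}$ and
$M:=\lcm(1,\dots,N)$.
\begin{enumerate}
\item If $B$ is an invertible square submatrix of $A$, then every entry of
$B^{-1}$ has denominator at most $N$.
\item If \eqref{MILP} is feasible, then it has an optimal solution $\ve x$ for
which $M\ve x$ is integral.
\end{enumerate}
\end{theorem}

Treedepth suggests an induction that deletes one row at a time. Deleting a row
destroys invertibility, so a statement about inverses is awkward to carry
through such an induction. We use a statement that makes sense for every
matrix: \emph{the kernel is spanned by short integer vectors}. When a deleted
row $\ve r$ is put back, two old kernel vectors $\ve g,\ve h$ give the new
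kernel vector
\[
(\ve r\ve h)\,\ve g-(\ve r\ve g)\,\ve h ,
\]
and these vectors span the new kernel. Each level of treedepth thus turns a
norm bound $K$ into $2aK^2$. At the end, each column of $B^{-1}$ is read off
from a one-dimensional kernel.

This simple estimate already gives the right exponent.

\begin{lemma}\label{lem:lower}
For all integers $a,d\ge1$ there is an instance of \eqref{MILP} with $A$
invertible, $\|A\|_\infty=a$ and $\td_P(A),\td_D(A)\le d$, whose only feasible
solution is a column of $A^{-1}$ and has an entry with denominator $a^{2^d-1}$.
\end{lemma}

\subsection*{Related Work}

The proof of the denominator bound in~\cite{BKO} is an induction on the
topological height of a treedepth decomposition. It brings the matrix into
block triangular form, and inverts one of the diagonal blocks by a second
induction, following the denominators through row and column operations and
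rescalings. The conference version~\cite{BKOconf} also analyzes the inverses
directly.\footnote{Numbered references and detailed comparisons are to the
arXiv version~\cite{BKO}. From memory, the conference version streamlines the
analysis, reaches an explicit bound with $d!$ in the exponent, and adds a
doubly exponential lower bound. We have not checked this against its text.}
Our Lemma~\ref{lem:kernel} replaces this analysis. The surrounding steps are
due to Brand et al.: the scaling, the passage from a vertex to an invertible
submatrix, and the use of transposition to exchange the two treedepths. The
matrix in Lemma~\ref{lem:lower} is also theirs~\cite[Lemma~1]{BKO}, with $2$
replaced by $a$.

The closest argument to ours is by Knop, Pilipczuk and
Wrochna~\cite[Lemma~11]{KPW}. They bound the $\ell_1$-norm of Graver basis
elements by $(2a+1)^{2^d-1}$ when the dual treedepth is $d$. This implies
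Lemma~\ref{lem:kernel} with $2a+1$ in place of $2a$, and we borrow their scheme
of deleting a row and splitting into components. A Graver bound has to control
sign-compatible integer decompositions, and their induction step relies on a
separate Graver bound for one-row matrices. Our observation is that
Theorem~\ref{thm:main} needs only a spanning set over $\Q$. The induction step
then becomes the two-term formula above, which is the classical step of
division-free elimination.

The connection between small kernel vectors and small denominators of vertices
is developed in general by Ekbatani, Natura and V\'egh~\cite{ENV}, in terms of
circuit imbalances. Bounded denominators also follow from a recent result of
Ligthart~\cite[Corollaries~13 and~15]{Ligthart}: a bounded dilation gives the
polyhedra in question the integer decomposition property. That property is
stronger than integrality, and already its dual case is proved with Graver
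bounds and a colorful Steinitz lemma. Our proofs invoke none of the results
discussed in this subsection.

\section{Preliminaries}

Vectors are set in boldface, $\ve r\ve x$ is the inner product, and $\ve e_j$
is the $j$-th unit vector. Kernels and spans are taken over $\Q$. A matrix may
have no rows, in which case its kernel is the whole space. Denominators refer
to fractions in lowest terms. The subscripts $\Z$ and $\Q$ select the integer
and the continuous variables, as in $A=(A_\Z\ \ A_\Q)$ and
$\ve x=(\ve x_\Z,\ve x_\Q)$.

\subsection{From MILP to ILP}

To \emph{solve} a program means to find an optimum or to report infeasibility.
In operation counts we assume, as usual, that redundant equations have been
removed, so that $m\le n$. We use the same algorithm for the pure integer case
as~\cite{BKO}. It plays no role in the proof of Theorem~\ref{thm:frac}.

\begin{proposition}[{\cite{KLO}; \cite[Theorem~1 and Corollary~2]{EHKKLO}}]
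\label{prop:ilp}
There is a computable function $g$ such that every instance of \eqref{MILP}
with $q=0$, $\|A\|_\infty\le a$, $\min\{\td_P(A),\td_D(A)\}\le d$ and encoding
length $L$ can be solved in time $g(a,d)\poly(L)$. It can also be solved with
$g(a,d)\poly(n)$ arithmetic operations.
\end{proposition}

For a positive integer $M$, the substitution $\ve y=(\ve x_\Z,M\ve x_\Q)$ leads
to the pure integer program
\begin{equation}\label{ILP}
\min\bigl\{(M\ve c_\Z,\ve c_\Q)\,\ve y \bigm|
(MA_\Z\ \ A_\Q)\,\ve y=M\ve b,\
(\ve l_\Z,M\ve l_\Q)\le\ve y\le(\ve u_\Z,M\ve u_\Q),\
\ve y\in\Z^n\bigr\}. \tag{ILP$_M$}
\end{equation}

\begin{lemma}\label{lem:scale}
Suppose that \eqref{MILP} is infeasible or has an optimum $\ve x$ with $M\ve x$
integral. Then \eqref{ILP} is feasible exactly when \eqref{MILP} is, and each
optimum $\ve y$ of \eqref{ILP} gives an optimum $(\ve y_\Z,\ve y_\Q/M)$ of
\eqref{MILP}.
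\end{lemma}
\begin{proof}
The substitution maps the feasible solutions $\ve x$ of \eqref{MILP} with
$M\ve x$ integral bijectively onto the feasible solutions of \eqref{ILP}, and
it multiplies objective values by $M$. If \eqref{MILP} is feasible, its optimal
value is attained among these $\ve x$ by assumption. \qed
\end{proof}

\subsection{Treedepth and Submatrices}\label{sec:td}

\begin{definition}[Treedepth]
The \emph{treedepth} $\td(G)$ of a graph $G$ is the least $d$ for which there
is a rooted forest on $V(G)$, with at most $d$ vertices on each root-leaf path,
such that every edge of $G$ joins a vertex to one of its ancestors.
\end{definition}

Only the graph without vertices has treedepth $0$. We need two other immediate
consequences of the definition.
\begin{itemize}
\item If $G$ is non-empty and connected, the forest is a tree, and deleting its
root from $G$ lowers the treedepth.
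\item Passing to a subgraph does not raise the treedepth, since the ancestor
relation can be restricted to the remaining vertices. Hence passing to a
submatrix raises neither $\td_P$ nor $\td_D$.
\end{itemize}
Whether $\td(G)\le k$ can be decided in time
$2^{O(k^2)}\poly(|V(G)|)$~\cite{RRSS}.

\section{Fractionality via Short Kernel Vectors}

We begin with the standard step from optimal solutions to invertible
submatrices.

\begin{lemma}\label{lem:vertex}
A feasible instance of \eqref{MILP} has an optimum $\ve x$ that is either
integral, or whose non-integral entries form a vector $B^{-1}\ve b'$, where $B$
is an invertible square submatrix of $A$ and $\ve b'$ is integral.
\end{lemma}
\begin{proof}
There are finitely many choices of $\ve x_\Z$, and for each of them $\ve x_\Q$
ranges over a rational polytope. So there is an optimum $\ve x$ in which
$\ve x_\Q$ is a vertex of its polytope. Let $J:=\{j\mid x_j\notin\Z\}$ and
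suppose that $J\neq\emptyset$. The variables in $J$ are continuous and lie
strictly between their bounds, because the bounds are integers. The columns of
$A$ indexed by $J$ are therefore linearly independent: along a dependence, the
vertex could be moved in both directions within the polytope. Choose $|J|$ rows
in which these columns form an invertible matrix $B$. Then $\ve b':=B\ve x_J$
is integral, since $A\ve x=\ve b$ and all entries of $\ve x$ outside $J$ are
integers. \qed
\end{proof}

The next lemma is the core of the proof. Fix an integer $a\ge1$ and write
$N_d:=(2a)^{2^d-1}$, so that
\[
N_0=1 \qquad\text{and}\qquad N_d=2a\,N_{d-1}^2 .
\]

\begin{lemma}\label{lem:kernel}
Let $C$ be an integer matrix with $\|C\|_\infty\le a$ and $\td_D(C)\le d$. Then
$\ker C$ is spanned by integer vectors of $\ell_1$-norm at most $N_d$.
\end{lemma}
\begin{proof}
We use induction on $d$. If $C$ has no rows, the unit vectors span its kernel.
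This covers $d=0$.

Now let $C$ have at least one row. Rows in different components of $G_D(C)$
have disjoint supports. Up to permutations, $C$ is thus block diagonal with one
block per component (zero columns may go to any block), and $\ker C$ is the
direct sum of the kernels of the blocks. Padding a vector with zeros preserves
its norm, so we may assume that $G_D(C)$ is connected.

Then $C$ has a row $\ve r$ whose deletion leaves a matrix $C'$ with
$\td_D(C')\le d-1$. By induction, $\ker C'$ is spanned by a set $S$ of integer
vectors of $\ell_1$-norm at most $N_{d-1}$. If $\ve r\ve h=0$ for all
$\ve h\in S$, then $S$ spans $\ker C$ and we are done. Otherwise fix
$\ve h\in S$ with $\ve r\ve h\ne0$, and define a linear map on $\ker C'$ by
\[
\pi(\ve g):=(\ve r\ve h)\,\ve g-(\ve r\ve g)\,\ve h .
\]
Its values lie in $\ker C'$ and are orthogonal to $\ve r$, so they lie in
$\ker C$. On the subspace $\ker C$ it is multiplication by $\ve r\ve h\neq0$,
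so its image is all of $\ker C$. Hence the integer vectors $\pi(\ve g)$ with
$\ve g\in S$ span $\ker C$. They satisfy
\[
\|\pi(\ve g)\|_1
\le|\ve r\ve h|\,\|\ve g\|_1+|\ve r\ve g|\,\|\ve h\|_1
\le 2a\,\|\ve g\|_1\|\ve h\|_1
\le 2a\,N_{d-1}^2=N_d ,
\]
as required. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:frac}]
Let $B$ be an invertible square submatrix of $A$. Transposing $B$ exchanges its
two treedepths and transposes its inverse, so for part~1 we may assume that
$\td_D(B)\le d$. Fix a column index $j$ and let $C:=(B\ \ {-\ve e_j})$. The new
column has a single non-zero entry, so $G_D(C)=G_D(B)$, and clearly
$\|C\|_\infty\le a$. The kernel of $C$ is the line
\[
\{(t\,B^{-1}\ve e_j,\ t)\mid t\in\Q\}.
\]
By Lemma~\ref{lem:kernel}, this line contains a non-zero integer vector of
$\ell_1$-norm at most $N_d=N$. Its last entry $t$ is an integer with
$1\le|t|\le N$, and $t\,B^{-1}\ve e_j$ is integral. As $j$ was arbitrary,
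part~1 follows.

In particular, $MB^{-1}$ is integral for every invertible square submatrix $B$
of $A$. So $M\ve x$ is integral for the optimum $\ve x$ of
Lemma~\ref{lem:vertex}, which is part~2. \qed
\end{proof}

\begin{remark}
When $\td_P(A)\le d$, the proof gives each \emph{row} of $B^{-1}$ a common
denominator of at most $N$. In this case every entry of the optimum $\ve x$ has
denominator at most $N$.
\end{remark}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $a:=\max\{1,\|A\|_\infty\}$. Find $d:=\min\{\td_P(A),\td_D(A)\}$ by testing
$k=0,1,2,\dots$ on both graphs, and compute the number $M$ of
Theorem~\ref{thm:frac}, which depends only on $a$ and $d$. By that theorem and
Lemma~\ref{lem:scale}, it suffices to solve \eqref{ILP}. The matrix
$(MA_\Z\ \ A_\Q)$ has its non-zero entries in the same positions as $A$, so it
has the same two treedepths. Its entries are at most $aM$ in absolute value,
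and scaling lengthens each number of the instance by at most
$\lceil\log_2M\rceil$ bits. Proposition~\ref{prop:ilp} therefore solves
\eqref{ILP} in time $g(aM,d)\poly(L,\log M)$, where $L$ is the encoding length
of the given instance. The total time is $f(a,d)\poly(L)$ for a computable
function $f$. In the same way, the second assertion of
Proposition~\ref{prop:ilp} gives an algorithm with $f(a,d)\poly(n)$ arithmetic
operations. \qed
\end{proof}

\section{Instances of High Fractionality}

\begin{proof}[of Lemma~\ref{lem:lower}]
Take $n=2^d-1$ continuous variables with bounds $0\le x_i\le1$, any objective,
and the equations
\[
a\,x_i-x_{i+1}=0\quad(1\le i<n),\qquad a\,x_n=1 .
\]
The matrix $A$ is triangular with diagonal entries $a$, so it is invertible,
and $\|A\|_\infty=a$. Both of its graphs are paths on $2^d-1$ vertices. Such a
path has treedepth at most $d$: take the middle vertex as the root and recurse
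on the two halves. The only solution of the equations is
$\ve x=A^{-1}\ve e_n$, with $x_i=a^{-(n+1-i)}$. It satisfies the bounds, and
$x_1$ has denominator $a^{2^d-1}$. \qed
\end{proof}

\begin{remark}
For fixed $d\ge1$, Theorem~\ref{thm:frac} and Lemma~\ref{lem:lower} together
show that the largest denominator in the inverse of an integer matrix with
$\|A\|_\infty\le a$ and primal or dual treedepth at most $d$ is
$\Theta(a^{2^d-1})$ in the worst case.
\end{remark}

\end{document}
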